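# Structure learning for CTBNs from logarithmically many noisy snapshots of the steady state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous time Bayesian network (CTBN) describes interacting jump processes by a directed graph that may contain cycles. Existing guarantees for learning this graph need a record of the process in time. We study the case in which each copy of the system is seen only once, at stationarity, through unknown node-specific noise. We consider binary networks with $d$ nodes and bounded degree, whose intensities satisfy Dobrushin's condition and have been slightly perturbed at random. We prove that $O(\log d)$ snapshots and $O(d^2\log d)$ operations suffice to find the exact parent set of any node with sufficiently many ancestors, with any prescribed probability below one. In particular, in every large graph in which some node reaches all the others, all but an arbitrarily small fraction of the parent sets are recovered. The order $\log d$ is optimal, and the statement is false without the perturbation.

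## 1. Introduction

CTBNs were introduced by Nodelman et al. (2002) to model systems whose coordinates jump at rates depending on a few other coordinates. The edges of the graph say which coordinate acts on which, so finding them is often the purpose of the analysis. Shpak et al. (2020) proved consistency of a thresholded Lasso estimator for log-linear intensities, given a complete and exact trajectory. Their bound involves stationary probabilities and a spectral gap, which can be exponentially small in the number $d$ of nodes. They left partially observed and noisy data as an open problem. Algorithms for such data exist (Linzner et al., 2019), but come without recovery guarantees. For reversible Ising dynamics, an exact trajectory of length $O(\log d)$ is known to suffice (Bresler et al., 2018; Gaitonde et al., 2025).

We consider the extreme form of partial observation, in which the data contain no temporal information. This is the situation in single-cell experiments, where measuring a cell destroys it. Dettmer et al. (2016) fitted asymmetric Ising models to such data through stationarity equations, supporting the method by expansions and simulations. Dettmer and Berg (2018) proposed a general estimator and assumed that it is unique. Bairey et al. (2020) observed, for open quantum systems, that the stationarity equations are linear in the generator. They found numerically that these equations determine generic local dynamics, and asked for rigorous bounds on the number of measurements.

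More is known for continuous variables. Recke and Hansen (2026) proved generic identifiability of linear systems with non-Gaussian noise, and Salehkaleybar (2026) treats linear systems under interventions. Dettling et al. (2024) obtain finite-sample results for linear systems under an irrepresentability condition. Schwank and Drton (2026) study nonlinear diffusions with a known graph.

We prove that, in a smoothed model, the directed graph of a CTBN can be learned from $O(\log d)$ stationary snapshots, apart from a small fraction of the nodes. We use no interventions, no acyclicity, no list of candidate edges and no knowledge of the noise. The conditional intensity matrices may be log-linear or unrestricted. We know of no earlier sample bound for recovering the directed graph of a CTBN from such data, even without noise.

The main obstacle is locality. A standard way to prove generic identifiability is to exhibit one parameter value at which the full linear system has the largest possible rank (see, for example, Qi and Ranard, 2019). That argument gives no control as $d$ grows. We need a bounded number of equations that determine the parents of one node, although these equations involve further nodes with unknown dynamics. We obtain them from a bounded number of well-separated ancestors of the node. The ancestors still further upstream add no unknowns to the equations, but they have many free parameters. We show that these parameters act like a large family of experiments, with which a wrong parent set cannot be consistent.

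Section 2 defines the model. Section 3 presents the estimator and the main results, Theorem 2 and Corollary 3. Section 4 gives examples and a matching lower bound, and Section 5 discusses limitations. The proofs of the main and auxiliary results are in the appendices.

## 2. Continuous time Bayesian networks

Let $G$ be a directed graph on a set $V$ of $d$ nodes, without loops and possibly with cycles. All in-degrees and out-degrees are at most $k$. In state $x\in\{0,1\}^V$, node $w$ changes its value with intensity $q_w(x)>0$, which depends only on $x_w$ and on the states of the parents $\mathrm{pa}(w)$.

We identify functions on $\{0,1\}^V$ with multilinear polynomials, and write $x^S=\prod_{v\in S}x_v$ and $\partial_w=\partial/\partial x_w$. The *drift* of $w$ is
$$b_w=(1-2x_w)q_w=f_w-x_w\Lambda_w .$$
Here $f_w$ is the intensity of the jump $0\to1$, and $\Lambda_w$ is the sum of the intensities of the jumps $0\to1$ and $1\to0$. Both are functions of the parents. The intensity matrix acts by $Qg=\sum_w b_w\partial_w g$. If $X$ has the stationary distribution $\pi$, then $\mathbb E\,(Qg)(X)=0$, that is,
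$$\mathbb E\sum_{v\in S}b_v(X)X^{S\setminus v}=0\qquad\text{for all } S\subseteq V. \tag{1}$$

All results hold for each of two parametrizations.

- In the *unrestricted* one, the parameter $\theta_w$ lists the logarithms of all values of $q_w$.
- In the *log-linear* one of Shpak et al. (2020), the logarithm of each of the two jump intensities is an affine function of the parents, and $\theta_w$ lists the coefficients.

Put $I_{uw}=\max_x|\partial_uq_w(x)|$, and fix $\alpha\in(0,1)$ and $\kappa<\infty$.

**(A1)** For every $w$ we have $\alpha\le q_w\le1$ and $\sum_{u\in\mathrm{pa}(w)}I_{uw}\le\min_x\Lambda_w(x)-\alpha$.

**(A2)** The parameters $\theta_w$ are independent. Each has a density bounded by $\kappa$ and supported on the compact set defined by (A1).

Condition (A1) is a nodewise form of the usual Dobrushin-type condition for spin systems (Liggett, 1985, Chapter I). Condition (A2) is a smoothed model in the sense of Spielman and Teng (2004). For instance, an adversary may choose the graph and parameters satisfying (A1) with some room, after which each parameter receives a uniform perturbation of small fixed width. The graph is not perturbed.

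## 3. Structure learning from snapshots

Given $\theta$, we observe $n$ independent copies of a noisy version $Y$ of $X\sim\pi$.

**(A3)** Given $X$, the variables $Y_w\in[0,1]$ are independent, and $\xi_w:=\mathbb E(Y_w\mid X)=\xi_w^0+c_wX_w$ with $|c_w|\ge\alpha$.

The numbers $\xi_w^0$ and $c_w$ are unknown. This covers bit flips, bounded real readouts, and entries that are missing at random and recorded as zero.

The estimator searches for sparse polynomials that satisfy some of the equations (1). Let $\|b\|_1$ be the sum of the absolute values of the coefficients of $b$, and let $H=(6/\alpha)^{k+1}$.

**Definition 1.** A *drift system* on $F\subseteq V$ is a family $(P_v,\tilde b_v)_{v\in F}$ such that:

- $P_v\subseteq V\setminus v$ and $|P_v|\le k$, and each node lies in at most $k$ of the sets $P_v$;
- $\tilde b_v$ is multilinear in the variables indexed by $P_v\cup\{v\}$, and $\|\tilde b_v\|_1\le H$.

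A set $S\subseteq F$ is *separated* if $P_v\cap S=\emptyset$ for all $v\in S$. The system is *$\delta$-balanced at* $w\in F$ if
$$\Big|\mathbb E\sum_{v\in S}\tilde b_v(Y)Y^{S\setminus v}\Big|\le\delta\ \text{ for all separated } S,\qquad -\mathbb E\,\partial_w\tilde b_w(Y)\ge2\alpha-\delta. \tag{2}$$
It is *empirically $\delta$-balanced* if (2) holds with sample means in place of expectations.

Restricting to separated sets removes the need to know the noise. For such sets the polynomials in (2) are multilinear, so $Y$ may be replaced by $\xi$. Define the *true system* by
$$P_v=\mathrm{pa}(v),\qquad \tilde b_v(\xi(x))=c_vb_v(x). \tag{3}$$
It is $0$-balanced at every node, because $\sum_{v\in S}\tilde b_v(\xi)\xi^{S\setminus v}=Q\xi^S$ and $\Lambda_w\ge2\alpha$. It obeys the norm bound, because $\|b_v\|_1\le3^{k+1}$ and the substitution costs a factor of at most $2/\alpha$ per variable.

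**The estimator.** Its tuning constants are $r,\delta_0,\delta_1,\delta_2$. Let $\hat\Gamma(\delta)$ be the undirected graph joining $u$ and $v$ when the sample covariance of $Y_u$ and $Y_v$ is at least $\delta$ in absolute value. For each node $w$:

1. Let $F$ be the ball of radius $r$ around $w$ in $\hat\Gamma(\delta_1)$.
2. Consider the drift systems on $F$ in which each $P_v$ consists of neighbours of $v$ in $\hat\Gamma(\delta_2)$. Among those that are empirically $\delta_0$-balanced at $w$, choose one with the smallest $|P_w|$.
3. Return $\widehat{\mathrm{pa}}(w)=P_w$, or the empty set if there is no such system.

For fixed sets $P_v$, step 2 is a linear feasibility problem. Screening by covariances to reduce the running time follows Bresler et al. (2013).

### 3.1 Notation

The set $\mathrm{An}(R)$ of ancestors of $R$ consists of all nodes with a directed path to $R$, including $R$ itself. Distances and balls $\mathbb B(w,r)$ in $G$ ignore the directions of edges. We write $G[A]$ for the subgraph induced on $A$. Let $s(G)$ be the smallest size of a set of nodes from which every node can be reached.

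Signed measures are row vectors, and $\langle\mu,g\rangle$ is the integral of $g$. For numbers $\lambda_v$ we put $\lambda_S=\sum_{v\in S}\lambda_v$.

### 3.2 Main results

**Theorem 2.** *Fix $k,\alpha,\kappa$ and $\eta\in(0,1)$. There are constants $C,D$ and tuning constants, depending only on these four numbers, such that the following holds for every $d$ and every graph $G$ with degrees at most $k$.*

*Under (A1) and (A2), each node $w$ with at least $D$ ancestors has a set $\Omega_w$ of parameter values with*
$$\mathbb P(\theta\in\Omega_w)\ge1-\eta .$$
*For every $\theta$ satisfying (A1), every noise satisfying (A3), every $\varepsilon\in(0,1)$ and*
$$n\ge C\log(2d/\varepsilon),$$
*with probability at least $1-\varepsilon$ over the data we have $\widehat{\mathrm{pa}}(w)=\mathrm{pa}(w)$ simultaneously for all such $w$ with $\theta\in\Omega_w$. On the same event the estimator uses at most $Cnd^2$ arithmetic operations.*

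**Corollary 3.** *In the setting of Theorem 2, the expected fraction of nodes with $\widehat{\mathrm{pa}}(w)\ne\mathrm{pa}(w)$ is at most*
$$\eta+\varepsilon+(k+1)^Ds(G)/d .$$
*If $s(G)=o(d)$ and $n/\log d\to\infty$, the tuning constants can be chosen so that this fraction tends to zero in probability.*

The theorem assumes no restricted eigenvalue, irrepresentability or faithfulness condition. The non-degeneracy that the estimator needs is proved, uniformly over graphs. The conclusion concerns parent sets, so it determines directions and distinguishes one-way from reciprocal edges. This includes directed chains, which contain no colliders to orient.

The central step is Proposition 9, which shows that a bounded subsystem of (1) has at most one solution up to scale. It rests on Lemmas 7 and 8. Proposition 11 then makes the conclusion uniform in $d$.

## 4. Examples

**Graphs covered.** Strongly connected graphs, rooted trees, chains, and grids with all edges pointing right or up have $s(G)=1$. The chain model M1 of Shpak et al. (2020) has intensities $1$, $5$ and $9$. After division by $10$, which does not change $\pi$, it satisfies (A1) with $\alpha=1/20$ and room to spare. Corollary 3 therefore applies to small random perturbations of it.

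**The perturbation is needed.** On a directed cycle put $\sigma_i=2x_i-1$ and $q_i\propto\exp(-2J\sigma_i\sigma_{i-1})$. This is a homogeneous version of M1 closed into a ring. For $\pi\propto\exp(J\sum_i\sigma_i\sigma_{i+1})$, the probability flow into $x$ divided by $\pi(x)$ is proportional to $\sum_i\exp(-2J\sigma_i\sigma_{i+1})$, and it equals the exit rate from $x$. So $\pi$ is stationary, a known fact (Godrèche and Bray, 2009). The reversed cycle has the same $\pi$, and no number of snapshots reveals the direction of any edge.

**The order $\log d$ is needed.** This follows from a counting argument like that of Bresler et al. (2013).

**Proposition 4.** *Let $G$ be a uniformly random directed cycle through all $d$ nodes, with any intensities, and let $Y=X$. If $n\le\frac13\log_2d$, then for any estimator the probability of getting at least half of the parent sets right tends to zero.*

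*Proof.* We may assume that the estimator is deterministic, so it has at most $2^{nd}$ outputs. Each output is right on at least half of the nodes for at most $2^d\lfloor d/2\rfloor!$ of the $(d-1)!$ cycles. The success probability is thus at most $2^{(n+1)d}(d/2)^{1-d/2}\to0$. ∎

## 5. Discussion

For smoothed networks satisfying (A1), almost all of the directed structure can be learned from a logarithmic number of observations, even when these carry no time information and the noise is unknown. The result has four limitations.

- The constants come from a compactness argument and are not explicit. The theorem settles the dependence on $d$, but does not show that the estimator is practical.
- A fraction $\eta$ of the nodes may be wrong. We do not know whether polynomially many snapshots recover every parent set.
- Nodes with few ancestors are not covered.
- Condition (A1) is used for decay of correlations and for analyticity. The trajectory-based results for Ising dynamics cited above need no such condition.

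## Appendix A. Auxiliary results

We often use the fact that a nonzero real analytic function on a connected open set is nonzero almost everywhere.

### A.1 Locality and analyticity

The *truncation* of a network to a set $F$ keeps the nodes of $F$ and fixes all other nodes at $0$. It satisfies (A1) if the network does. The next lemma is the standard coupling estimate.

**Lemma 5.** *Consider a finite network satisfying (A1).*

*(a) If $F$ contains all nodes within distance $r$ of $S$, then truncation to $F$ changes $\mathbb EX^S$ by at most $|S|(1-\alpha/2)^r$.*

*(b) If $S$ and $S'$ are at distance greater than $2r+1$, then*
$$|\mathrm{Cov}(X^S,X^{S'})|\le2(|S|+|S'|)(1-\alpha/2)^r.$$

*(c) With $\|g\|_*=\sum_u\max|\partial_ug|$ we have $\|e^{tQ}g\|_*\le e^{-\alpha t}\|g\|_*$.*

*Proof.* Couple two processes so that, at a node where they agree, they jump together at the smaller of the two intensities. Let $\Delta_v$ be the probability that they disagree at $v$. If both use the same function $q_v$, then
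$$\frac{d}{dt}\Delta_v\le-(\min\Lambda_v)\Delta_v+\sum_{u\in\mathrm{pa}(v)}I_{uv}\Delta_u .$$
Since $\Lambda_v\le2$, a stationary coupling satisfies $\Delta_v\le(1-\alpha/2)\max_{u\in\mathrm{pa}(v)}\Delta_u$. Iterating gives (a). Part (b) follows by truncating to the union of the two $r$-neighbourhoods, which then evolve independently.

Let $\mathsf A$ be the matrix on the right of the differential inequality. Starting from configurations that differ only at $u$ gives
$$\max|\partial_ue^{tQ}g|\le\sum_v(e^{t\mathsf A})_{vu}\max|\partial_vg|.$$
The row sums of $e^{t\mathsf A}$ are at most $e^{-\alpha t}$, which proves (c). ∎

On a countable graph with degrees at most $k$, we define $\pi$ as the limit of the stationary laws of finite truncations. The limit exists by (a), and satisfies (a), (b) and (1) for finite sets. Sets with disjoint ancestors are independent under $\pi$, since this holds in every truncation.

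**Lemma 6.** *Let $G$ be finite or countable, let $A$ be a finite set of nodes, and let $\varphi$ be a polynomial in the moments $\mathbb EX^S$, $S\subseteq A$. Suppose that $\varphi\ne0$ for some log-linear network on $G[A]$, not necessarily satisfying (A1). Then, under (A2), $\varphi\neq0$ almost surely for the network on $G$.*

*Proof.* Fix the parameters outside $A$. Let $\mathcal O_v$ be the open set of $\theta_v$ with $\sum_uI_{uv}<\min\Lambda_v$, and put $\mathcal O=\prod_{v\in A}\mathcal O_v$.

The set $\mathcal O$ is connected. Indeed, the defining inequality is convex in $q_v$, and the segment from $q_v$ to $q_v|_{x_u=0}$ stays in the parametrization. So the parents can be removed one at a time, and the parent-free intensities form a convex set.

The moments are analytic on $\mathcal O$. Near any of its points, (A1) holds with some $\alpha'>0$ after a change of time unit. In a finite truncation put $\mathsf Gg=\int_0^\infty(e^{tQ}g-\langle\pi,g\rangle)\,dt$. Lemma 5(c) gives $\|\mathsf Gg\|_*\le\|g\|_*/\alpha'$. A change of size $\epsilon$ in the intensities on $A$ adds to $Q$ an operator $\mathsf V$ with
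$$\|\mathsf Vg\|_*+\|\mathsf Vg\|_\infty\le C_A\epsilon\|g\|_* .$$
The new stationary law satisfies $\langle\pi',g\rangle=\langle\pi,g\rangle+\langle\pi',\mathsf{VG}g\rangle$, and hence
$$\langle\pi',g\rangle=\sum_{j\ge0}\langle\pi,(\mathsf{VG})^jg\rangle .$$
This series is uniformly bounded on a complex neighbourhood that does not depend on the truncation. Montel's theorem shows that the limit over truncations is analytic.

For log-linear networks on $G[A]$, the function $\varphi$ is analytic and not identically zero. It is therefore nonzero for some such network with very weak interactions. That network defines a point of $\mathcal O$ at which $A$ is autonomous. Thus $\varphi\neq0$ almost everywhere on $\mathcal O$, and Fubini's theorem completes the proof. ∎

### A.2 The response to an upstream input

Let $A$ be a finite directed graph with a distinguished node $o$. Fix positive numbers $\lambda_v^0$ with distinct subset sums. Let $\mathcal N$ be the family of log-linear networks on $A$ with drifts
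$$b_v=(1-x_v)f_v-\lambda_vx_v,\qquad|\lambda_v-\lambda_v^0|<\epsilon_0,\qquad\max f_v<\epsilon_0,$$
where the $\lambda_v$ are constants. It is an open convex set in terms of $\lambda$ and the coefficients of the functions $\log f_v$.

When all $f_v$ vanish, $Qx^R=-\lambda_Rx^R$. We take $\epsilon_0$ so small that, on a neighbourhood of the closure of this set of matrices, $Q$ has simple real eigenvalues $\mu_R$ continuing $-\lambda_R$, for $R\subseteq A$. Let $e_R$ be the right eigenvector in which $x^R$ has coefficient one, and let $(\ell_R)$ be the dual basis. These depend analytically on $Q$. We have $e_\emptyset=1$, $\ell_\emptyset=\pi$, and $\mu_R<0$ for $R\ne\emptyset$.

Let $\Phi=(1-x_o)f_o\partial_o$ be the part of $Q$ that makes $o$ jump from $0$ to $1$. Write
$$\pi\Phi=\sum_{R\ne\emptyset}\gamma_R\ell_R,\qquad\gamma_R=\langle\pi,\Phi e_R\rangle .$$

**Lemma 7.** *Suppose that $R$ and $o$ lie in a weakly connected subgraph of $A$ in which every node has a directed path to $R$. Then $\gamma_R\ne0$ almost everywhere on $\mathcal N$.*

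*Proof.* For each node of the subgraph outside $R$, choose the first edge of a shortest directed path to $R$. These edges form a forest. Extend it to a spanning tree $T$ of the subgraph. In this proof, parents and ancestors refer to $T$, so $\mathrm{An}(R)=T$.

Take $f_v=t\,x^{\mathrm{pa}(v)}$ on $T$ and $f_v=0$ elsewhere. For small $t>0$ this network is a limit of networks in $\mathcal N$, so it suffices to show that $\gamma_R$ is not identically zero on this family. The nodes outside $T$ play no role.

Put $S_v=(S\setminus v)\cup\mathrm{pa}(v)$. Then
$$Qx^S=-\lambda_Sx^S+t\sum_{v\in S}\big(x^{S_v}-x^{S_v\cup\{v\}}\big).$$
Call $v\in S$ *removable* if it has no other descendant in $S$. For removable $v$ we have $\mathrm{An}(S_v)=\mathrm{An}(S)\setminus v$. Every other set in the sum has the same ancestors as $S$. In the basis $z_S=t^{-|\mathrm{An}(S)|}x^S$, therefore,
$$Qz_S=-\lambda_Sz_S+\sum_{v\text{ removable}}z_{S_v}+O(t),$$
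and $\Phi$ tends to the term $v=o$ of the sum. The limiting matrix is triangular with simple spectrum, so its eigenvectors are given by back substitution. We obtain
$$\lim_{t\to0}t^{-|T|}\gamma_R=\sum\ \prod_{j=1}^{|T|-1}\frac1{\lambda_{S(j)}-\lambda_R\mathbf 1\{o\in T_j\}}. \tag{4}$$
The sum runs over the orders of removing the nodes of $T$, children before parents. Here $T_j$ is the set left after $j$ removals, and $S(j)$ consists of the nodes of $T_j$ that lie in $R$ or have a child outside $T_j$.

To see that the rational function (4) is nonzero, we evaluate it at a convenient point, where some $\lambda_v$ may be negative. Send one unit of flow through each edge with tail in $R$, and continue it along a directed path until it reaches $R$. Let $\lambda_v$ be the net outflow at $v$ for $v\in R$, and let $\lambda_v=1$ otherwise. Then $\lambda_R=0$.

No edge enters $T_j$, so $\lambda_{R\cap T_j}$ equals the flow leaving $T_j$, which is nonnegative. Since $T$ is connected, some edge leaves $T_j$. If its tail is in $R$, it carries flow. Otherwise its tail lies in $S(j)\setminus R$. In both cases $\lambda_{S(j)}\ge1$. Every term of (4) is thus finite and positive. ∎

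For $R\ne\emptyset$ define $\psi_R$ by $\psi_RQ=-\ell_R\Phi$ and $\langle\psi_R,1\rangle=0$. Put
$$\Psi=\mathrm{span}\{\psi_R:\gamma_R\ne0\}.$$
The next lemma says that a long path feeding into $o$ can move $\pi$ in an open set of directions of $\Psi$.

**Lemma 8.** *Fix a network in $\mathcal N$, and add new nodes $y_L\to\dots\to y_1\to o$, where $L=2^{|A|}-1$. For every $\psi$ in some nonempty open subset of $\Psi$, there are log-linear networks on the extended graph whose stationary marginals on $A$ equal $\pi+t^2\psi+O(t^3)$ as $t\to0$.*

*Proof.* Put $\sigma_i=2x_{y_i}-1$. Give $y_i$ the intensity $(\nu_i-a_i\sigma_i\sigma_{i+1})/2$, with fixed distinct $\nu_i>0$, small $a_1,\dots,a_{L-1}$, and $a_L=0$. Multiply $f_o$ by $1+t\sigma_1$. These intensities are log-linear.

Let $Q'$ and $\pi'$ be the intensity matrix and stationary law of the path. The full intensity matrix is $Q+Q'+t\,\Phi\otimes\sigma_1$. The first-order term of its stationary law is
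$$\int_0^\infty(\pi\Phi e^{\tau Q})\otimes(\pi'\sigma_1e^{\tau Q'})\,d\tau .$$
Its marginal on $A$ vanishes, because $\mathbb E\sigma_1=0$ by symmetry. Let $K(\tau)=\mathbb E\,\sigma_1(0)\sigma_1(\tau)$. The marginal $\psi$ of the second-order term has total mass zero and solves
$$\psi Q=-\int_0^\infty K(\tau)\,\pi\Phi e^{\tau Q}\Phi\,d\tau .$$
Hence
$$\psi=\sum_{R\ne\emptyset}\gamma_R\Big(\int_0^\infty K(\tau)e^{\mu_R\tau}d\tau\Big)\psi_R. \tag{5}$$

It remains to show that the $L$ integrals in (5) fill an open set, when we also allow rescaling of $t$. We have $d\sigma_i=(-\nu_i\sigma_i+a_i\sigma_{i+1})\,d\tau+dM_i$. The martingales $M_i$ have no common jumps, so they are orthogonal. Their variance rates $\upsilon_i=4\,\mathbb Eq_{y_i}$ are positive and analytic in $a$.

Let $\chi_j$ be the convolution of $e^{-\nu_1\tau},\dots,e^{-\nu_j\tau}$ on $[0,\infty)$. Solving the linear system gives
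$$K=\sum_{j=1}^L\omega_jK_j,\qquad\omega_j=\upsilon_j\prod_{i<j}a_i^2,\qquad K_j(\tau)=\int_0^\infty\chi_j(s)\chi_j(s+\tau)\,ds .$$
The map $a\mapsto\big(a_j\sqrt{\upsilon_{j+1}/\upsilon_j}\big)_{j<L}$ has an invertible derivative at $0$. So the ratios $\omega_{j+1}/\omega_j$ fill an open set, and the positive multiples of the vectors $\omega$ fill an open subset of $\mathbb R^L$.

Each $K_j$ is a combination of $e^{-\nu_1\tau},\dots,e^{-\nu_j\tau}$ whose last coefficient is nonzero. The Cauchy matrix $\big(1/(\nu_i-\mu_R)\big)$ is invertible. Therefore the linear map from $\omega$ to the integrals in (5) is invertible. ∎

### A.3 A bounded system with a unique solution

In this subsection $G$ is a countable graph with degrees at most $k$, and $w$ has infinitely many ancestors. By König's lemma there is a *ray*, meaning an infinite path $w\leftarrow\cdot\leftarrow\cdots$ of distinct nodes. Put $p=2^{2k+2}$ and fix $m$ with
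$$2^{m-3}-p(m+2)(m+1)^2>2^p. \tag{6}$$

A *probe system* consists of the following data.

- Nodes $w_1=w,w_2,\dots,w_m,u,u'$ that appear in this order on some ray. We put $U_0=\{w_1,\dots,w_m\}$ and $U=U_0\cup\{u,u'\}$.
- Pairwise disjoint sets $N(v)\ni v$ for $v\in U$, each of size at most $2k+1$. For $v\in U_0$, the set $N(v)$ contains no node of that ray from $u$ onwards.

Call a set $R$ *linked* if $G[\mathrm{An}(R)]$ is weakly connected. Call $B\subseteq N(v)$ *attached* if $B\cup(U\setminus v)$ is linked. Note that $\mathrm{An}(U\setminus v)$ equals $\mathrm{An}(w_1)$ for $v\ne w_1$, and equals $\mathrm{An}(w_2)$ for $v=w_1$. In particular, $\emptyset$ and $\{v\}$ are attached.

Let $\mathcal H$ be the space of families $h=(h_v)_{v\in U}$ in which $h_v$ is a combination of monomials $x^B$ with $B\subseteq N(v)$ attached. Its dimension is at most $p(m+2)/2$. For a signed measure $\mu$ define
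$$M(\mu)h=\Big(\big\langle\mu,\ \textstyle\sum_{v\in S}h_vx^{S\setminus v}\big\rangle\Big)_{S\subseteq U}.$$

**Proposition 9.** *Under (A2), for every probe system, almost surely the kernel of $M(\pi)$ in $\mathcal H$ has dimension at most one.*

*Proof.* Let $\bar h_v$ be the coefficient of the monomial $x_v$ in $h_v$, and put $\mathcal H_0=\{h\in\mathcal H:\bar h_w=0\}$. We show that $M(\pi)$ is almost surely injective on $\mathcal H_0$.

*Step 1: a finite subnetwork.* Let $\mathcal R$ be the finite family of linked subsets of $\bigcup_vN(v)$ that meet $U_0$. Each $R\in\mathcal R$ lies in a finite weakly connected subgraph in which every node has a directed path to $R$. To obtain one, connect $R$ inside $\mathrm{An}(R)$ and add a directed path to $R$ from each node used.

Choose $o$ on the ray beyond all ray nodes that lie in these subgraphs or in the sets $N(v)$. Let $A$ consist of these subgraphs, the sets $N(v)$, and the part of the ray from $o$ to $w$. Adding to the subgraph of $R$ the part of the ray from $o$ to a node of $R\cap U_0$, we see that Lemma 7 applies on $G[A]$ to every $R\in\mathcal R$.

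Let $A^+$ consist of $A$ and the next $2^{|A|}-1$ nodes of the ray. By Lemma 6, applied to a Gram determinant, it suffices to find one log-linear network on $G[A^+]$ for which $M$ is injective on $\mathcal H_0$. Suppose that there is none.

*Step 2: a bound on the rank.* Fix a network in $\mathcal N$ with $\gamma_R\ne0$ for all $R\in\mathcal R$. In this step $\pi$ denotes its stationary law. Put $W_0=M(\pi)\mathcal H_0$.

For $\psi$ as in Lemma 8, there are unit vectors $h^t\in\mathcal H_0$ with $M(\pi+t^2\psi+O(t^3))h^t=0$. Dividing by $t^2$ and passing to a subsequence gives $h\neq0$ with $M(\psi)h\in W_0$. So $M(\psi)$ is not injective modulo $W_0$. This is a polynomial condition on $\psi$, and hence it holds on all of $\Psi$.

We now use an argument of Flanders (1962). Choose $\psi\in\Psi$ for which this map has maximal rank, and a unit vector $h$ in its kernel. Put $W=W_0+M(\psi)\mathcal H_0$. Then $M(\psi')h\in W$ for every $\psi'\in\Psi$, since otherwise $\psi+\epsilon\psi'$ would give a larger rank for small $\epsilon\ne0$. Thus
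$$M(\psi_R)h\in W\ \text{ for all }R\in\mathcal R,\qquad\dim W\le p(m+2). \tag{7}$$
Spheres and Grassmannians are compact, and $\psi_R$ is continuous in $Q$. So for every intensity matrix in the closure of $\mathcal N$ there are a unit vector $h\in\mathcal H_0$ and a subspace $W$ satisfying (7).

*Step 3: a degenerate network.* Let $Z$ be the part of the ray from $o$ to $u$. It contains $u'$ and is disjoint from $N(v)$ for $v\in U_0$. Take $f_v=0$ outside $Z$, and let the nodes of $Z$ depend only on their parents in $Z$. We choose the remaining parameters outside finitely many null sets, specified below. These null sets do not depend on $h$ or $W$.

Let $Q_Z$ and $\pi_Z$ refer to the network on $Z$, and put
$$\zeta(s)=\pi_Z\Phi(s-Q_Z)^{-1}.$$
Every node of $Z$ is reached from $o$ inside $Z$. By Lemma 7, for almost all parameters, $\zeta$ has a pole at each nonzero eigenvalue of $Q_Z$. Its residues span all signed measures of mass zero. Consequently, for functions $g$ on $Z$,
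$$\langle\zeta(s),g\rangle\equiv0\quad\Longrightarrow\quad g\text{ is constant}. \tag{8}$$
We may therefore also assume that $\langle\zeta(\lambda_R),x_u\rangle\ne0$ for all nonempty $R\subseteq A\setminus Z$.

Write a function on $A$ as $g=\sum_{R\subseteq A\setminus Z}g[R]\,x^R$, where each $g[R]$ is a function on $Z$. In the present network $\langle\ell_R,g\rangle=\langle\pi_Z,g[R]\rangle$. The equation defining $\psi_R$ then gives, for nonempty $R\subseteq A\setminus Z$,
$$\langle\psi_R,g\rangle=\langle\zeta(\lambda_R),g[R]\rangle. \tag{9}$$

We need one more generic property.

> (∗) Let $U_1\subseteq U_0$. Let $\mathcal S$ be a space of rational functions, of dimension at most $p$, that does not depend on $(\lambda_v)_{v\in U_1}$. For almost all values of these numbers, no nonzero element of $\mathcal S$ vanishes at $\lambda_J$ for more than $2^p$ sets $J\subseteq U_1$.

Indeed, among more than $2^p$ sets there are $\dim\mathcal S$ with linearly independent indicator vectors. The corresponding sums $\lambda_J$ are free coordinates, and the determinant of a basis of $\mathcal S$ evaluated at free points is not identically zero. We assume (∗) for the finitely many spaces used in Step 5. Each is the image of a fixed linear map of $(h_u,h_{u'})$, so it has dimension at most $p$.

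*Step 4: from small rank to exact equations.* Choose $\dim W$ coordinates $S\subseteq U$ on which $W$ projects injectively, and call them *special*. Call $J\subseteq U_0$ *good* if it differs in at least three elements from $S\cap U_0$ for every special $S$. At most $p(m+2)(m+1)^2$ sets are not good. By (6), more than $2^p$ good sets remain after we prescribe the membership of any three nodes.

Let $R\in\mathcal R$ be disjoint from $Z$. By (9) and the disjointness of the sets $N(v)$, coordinate $S$ of $M(\psi_R)h$ vanishes unless $S\cap U_0$ and $R\cap U_0$ differ in at most one element. If $R\cap U_0$ differs from a good set in at most one element, then all special coordinates vanish. Since $M(\psi_R)h\in W$, the whole vector vanishes:
$$\Big\langle\zeta(\lambda_R),\ \Big(\sum_{v\in S}h_vx^{S\setminus v}\Big)[R]\Big\rangle=0\qquad\text{for all }S\subseteq U. \tag{10}$$

*Step 5: solving the equations.* Take first $R\subseteq U_0$ nonempty and $S=R\cup\{u\}$. Then (10) reads
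$$\phi(\lambda_R)+\sum_{v\in R}\bar h_v=0,\qquad\phi(s)=\frac{\langle\zeta(s),h_u[\emptyset]\rangle}{\langle\zeta(s),x_u\rangle}. \tag{11}$$
Compare $R=J$ with $R=J\cup\{w\}$, for good $J$ containing $w_2$ but not $w$. Since $\bar h_w=0$, the function $\phi(s+\lambda_w)-\phi(s)$ vanishes at all these $\lambda_J$. By (∗) it vanishes identically. A periodic rational function is constant, so $\phi$ is constant. Comparing $J$ with $J\cup\{v\}$ in (11), for a nonempty good $J\not\ni v$, now gives $\bar h_v=0$ for every $v\in U_0$.

Next let $v\in U_0$, and let $B\subseteq N(v)$ be attached with $B\ne\{v\}$. Choose a good $J$ that omits $v$ and contains $\{w_1,w_2\}\setminus v$. Then $\mathrm{An}(J)=\mathrm{An}(U\setminus v)$, so $R=J\cup B$ belongs to $\mathcal R$. Take $S=J\cup\{v,u\}$ in (10). Every summand other than the one for $v$ involves exactly the variable $x_v$ from $N(v)$, and so contributes nothing. What remains is the coefficient of $x^B$ in $h_v$ multiplied by $\langle\zeta(\lambda_R),x_u\rangle\neq0$. Hence $h_v=0$ for all $v\in U_0$.

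Finally, let $B$ be the part outside $Z$ of an attached subset of $N(u)$ or $N(u')$. Since $Z\subseteq\mathrm{An}(w)$, the set $R=J\cup B$ belongs to $\mathcal R$ for every good $J\ni w$. Take $S=J\cup\{u\}$, $J\cup\{u'\}$ and $J\cup\{u,u'\}$ in (10). We get $\langle\zeta(\lambda_J+\lambda_B),g\rangle=0$ for each of
$$g=h_u[B],\qquad g=h_{u'}[B],\qquad g=h_u[B]\,x_{u'}+h_{u'}[B]\,x_u .$$
By (∗) and (8), all three functions are constant. This forces $h_u[B]=h_{u'}[B]=0$. Thus $h=0$, a contradiction. ∎

**Proposition 10.** *Under (A2) the following holds almost surely. Let $(P_v)$, indexed by all nodes of $G$, satisfy the conditions on sets in Definition 1. Let $b'_v$ be multilinear in the variables of $P_v\cup\{v\}$. If $b'$ satisfies (1) for every finite separated $S$, and $\mathbb E\,\partial_wb'_w(X)\ne0$, then $\mathrm{pa}(w)\subseteq P_w$.*

*Proof.* A probe system is specified by finitely many nodes, so almost surely Proposition 9 holds for all of them. Almost surely, too, $\Lambda_w$ depends on every parent of $w$. Fix such a parameter value.

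Put $N(v)=\{v\}\cup\mathrm{pa}(v)\cup P_v$. Each node lies in at most $2k+1$ of these sets. We can therefore choose $w_2,\dots,w_m,u,u'$ successively along a ray so that they form a probe system. Every subset of $U$ is separated.

For $B\subseteq N(v)$, let $B_1$ be the part of $B$ in the weak component of $G[\mathrm{An}(B\cup(U\setminus v))]$ that contains $U\setminus v$. Put $B_2=B\setminus B_1$. Then $B_1$ is attached, and $B_2$ has no ancestor in common with $B_1\cup(U\setminus v)$. By independence, the linear substitution
$$\Pi x^B=(\mathbb EX^{B_2})\,x^{B_1}$$
does not change the left side of (1) for $S\subseteq U$. So $\Pi b$ and $\Pi b'$ both lie in the kernel of $M(\pi)$.

If $w\in B\subseteq N(w)$, then $w\in B_1$. If moreover $B\subseteq\{w\}\cup\mathrm{pa}(w)$, then $B_1=B$. Hence
$$\partial_w\Pi b_w=-\Lambda_w,\qquad\mathbb E\,\partial_w\Pi b'_w=\mathbb E\,\partial_wb'_w\ne0 .$$
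Both kernel elements are nonzero, so they are proportional. Therefore $\Lambda_w$ is a multiple of $\partial_w\Pi b'_w$, which involves only the variables in $P_w$. ∎

### A.4 Uniformity over finite graphs

For a node $w$ of a finite graph, let $\mathcal B_w(r)$ be the following set of parameter values satisfying (A1): for some noise satisfying (A3), there is a drift system on $\mathbb B(w,r)$ that is $1/r$-balanced at $w$ and has $\mathrm{pa}(w)\not\subseteq P_w$. This set is closed, being a finite union of projections of compact sets. Define
$$\eta_1(r)=\sup\mathbb P(\theta\in\mathcal B_w(r)),\qquad\eta_2(r)=\sup\mathbb P\big(|\mathrm{Cov}(X_u,X_w)|\le1/r\big).$$
Both suprema run over finite graphs with degrees at most $k$ and over laws satisfying (A2). The first also runs over nodes $w$ at the end of a directed path of $r+1$ distinct nodes, and the second over edges $u\to w$.

**Proposition 11.** *Both $\eta_1(r)$ and $\eta_2(r)$ tend to zero as $r\to\infty$.*

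*Proof.* Suppose that along some sequence $r_j\to\infty$ there are rooted graphs $(G_j,w)$ and laws with $\mathbb P(\theta^j\in\mathcal B_w(r_j))\ge\eta>0$. We take a local limit, as in Benjamini and Schramm (2001). There are finitely many rooted balls of each radius. Along a subsequence, each ball around $w$ therefore eventually coincides with the corresponding ball of a countable graph $G$, in which $w$ has infinitely many ancestors.

Along a further subsequence, the law of each $\theta^j_v$ converges weakly, and the limits satisfy (A2). By Skorokhod's theorem, applied independently at each node, we may assume that $\theta^j_v\to\theta_v$ almost surely. Lemma 5(a), together with continuity in finite truncations, then shows that every moment $\mathbb EX^S$ converges to its value on $G$.

With probability at least $\eta$, we have $\theta^j\in\mathcal B_w(r_j)$ for infinitely many $j$. Fix such an outcome for which the conclusion of Proposition 10 also holds, and take the corresponding drift systems. We may assume that they all omit the same parent of $w$.

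Convert them to the variables $x$ by putting $b^j_v(x)=\tilde b^j_v(\xi^j(x))/c^j_v$. Their norms are at most $2^{k+1}H/\alpha$. The monomial $x^S$ is a combination of the $\xi^{S'}$ with $S'\subseteq S$, whose coefficients have total size at most $(2/\alpha)^{|S|}$. Subsets of separated sets are separated. So for separated $S$, the left side of (1) for $b^j$ is at most $(2/\alpha)^{|S|}/r_j$ in absolute value. Also $-\mathbb E\,\partial_wb^j_w\ge2\alpha-1/r_j$.

By a diagonal argument, each $P^j_v$ eventually consists of a fixed set $P_v$ and of nodes whose distance from $w$ tends to infinity. In every monomial of $b^j_v$, replace the product of the latter variables by its expectation. By Lemma 5(b), this changes each fixed expectation above by $o(1)$. Passing to one more subsequence, the coefficients converge. The limit $(P_v,b'_v)$ satisfies the hypotheses of Proposition 10 but omits a parent of $w$. This contradiction proves the first claim.

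If the second claim fails, the same construction gives a finite or countable graph with an edge $u\to w$ such that $\mathrm{Cov}(X_u,X_w)=0$ with positive probability. This contradicts Lemma 6 for $A=\{u,w\}$. Indeed, in a two-node network with $u$ autonomous and $\Lambda_w$ constant, (1) gives
$$\mathrm{Cov}(X_u,X_w)=\frac{(f_w(1)-f_w(0))\,\mathrm{Var}X_u}{\Lambda_u+\Lambda_w},$$
which is nonzero when $f_w$ is not constant. ∎

## Appendix B. Proofs of main results

**Proof of Theorem 2.** Choose $r$ with $\eta_1(r)\le\eta/3$. Put $\delta_0=1/(2r)$ and $D=(k+1)^r$. A node with at least $D$ ancestors is the end of a directed path of $r+1$ distinct nodes.

For $u\ne v$ we have $\mathrm{Cov}(Y_u,Y_v)=c_uc_v\mathrm{Cov}(X_u,X_v)$, with $\alpha^2\le|c_uc_v|\le1$. By Lemma 5(b), there is $\rho(\delta)$ such that $|\mathrm{Cov}(Y_u,Y_v)|<\delta/2$ whenever $u$ and $v$ are at distance greater than $\rho(\delta)$. A ball of radius $r'$ has at most $(2k+1)^{r'}$ nodes. By Proposition 11 and a union bound, we can choose first $\delta_1$ and then $\delta_2\le\delta_1$ so that each of the following events has probability at least $1-\eta/3$:

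- (i) every edge $u\to v$ with $v\in\mathbb B(w,r)$ has $\alpha^2|\mathrm{Cov}(X_u,X_v)|\ge2\delta_1$;
- (ii) every edge $u\to v$ with $v\in\mathbb B(w,r\rho(\delta_1))$ has $\alpha^2|\mathrm{Cov}(X_u,X_v)|\ge2\delta_2$.

Let $\Omega_w$ be the set of $\theta\notin\mathcal B_w(r)$ satisfying (i) and (ii). Then $\mathbb P(\theta\in\Omega_w)\ge1-\eta$.

Put $m_0=(2k+1)^{r\rho(\delta_1)}+k$. Consider the event that all sample moments of $Y^S$ with $|S|\le m_0$ are within
$$\min\{\delta_2/6,\ \delta_0/(m_0H)\}$$
of their expectations. By Hoeffding's inequality and a union bound over at most $(d+1)^{m_0}$ sets, this event has probability at least $1-\varepsilon$ when $n\ge C\log(2d/\varepsilon)$. We work on this event. All sample covariances are then accurate to $\delta_2/2$.

Let $\theta\in\Omega_w$. By (i) and the definition of $\rho$,
$$\mathbb B(w,r)\subseteq F\subseteq\mathbb B(w,r\rho(\delta_1)).$$
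So for every drift system on $F$, each expectation in (2) is estimated to within $\delta_0$. By (ii), the true system (3) is among those searched in step 2 of the estimator, and it is empirically $\delta_0$-balanced.

Conversely, an empirically $\delta_0$-balanced system restricts to a $1/r$-balanced system on $\mathbb B(w,r)$. Since $\theta\notin\mathcal B_w(r)$, it has $P_w\supseteq\mathrm{pa}(w)$. The smallest feasible $P_w$ is therefore $\mathrm{pa}(w)$.

Computing the covariances takes $O(nd^2)$ operations. On our event, both screening graphs have bounded degree. Each node then requires a bounded number of sample moments and a bounded number of linear programs of bounded size. ∎

**Proof of Corollary 3.** Fix $s(G)$ nodes from which every node can be reached. A node with fewer than $D$ ancestors is reached from one of them in fewer than $D$ steps, so there are at most $(k+1)^Ds(G)$ such nodes. By Theorem 2, each remaining node is wrong with probability at most $\eta+\varepsilon$. This proves the bound.

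For the last statement take $\varepsilon=1/d$, and let $\eta$ tend to zero so slowly that $C\log(2d^2)\le n$ and $(k+1)^Ds(G)/d\to0$. Markov's inequality completes the proof. ∎
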